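# Breaking the Curse of Horizon with Ties — Efficient Inference of the Mean Outcome under Optimal Treatment Regimes with Arbitrarily Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime adapts a sequence of treatments to the history of a patient. The mean outcome under an optimal regime (the optimal value) measures what such adaptation can achieve. Shi, Lu and Song (2020) gave a confidence interval (CI) for this value that remains valid when treatments are tied, provided the number of stages $K$ is fixed. Without a Markov assumption, the variance of their estimator and of its successors can grow exponentially in $K$.

We construct a CI whose validity places no restriction on $K$. The role of $K$ is taken over by an effective horizon, which in the simplest version is at most the number of stages at which treatment matters for a patient. These stages are unknown and may differ between patients. The effective horizon may grow like a small multiple of $\log n$, and this order cannot be improved. We obtain the smallest possible variance from an explicit backward recursion, attain it, and prove a matching lower bound on CI length. For sequentially randomized studies we also give a learner of the contrasts whose error bound is free of $K$. The resulting CI requires no model for the evolution of the covariates.

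**Keywords:** dynamic treatment regime; optimal value; nonregularity; curse of horizon; efficiency bound

## 1. Introduction

In precision medicine, treatment is chosen in the light of what is known about the individual patient. For a chronic condition this choice is made repeatedly, and a mobile health study may involve hundreds of decisions per patient. An optimal dynamic treatment regime can be estimated by Q-learning (Chakraborty et al., 2010), A-learning (Murphy, 2003; Robins, 2004) or value search (Zhang et al., 2013). Whether it is worth adopting depends on its mean outcome, the optimal value.

The first obstacle to inference on this value is nonregularity. When two treatments are equally good for some patients, the optimal regime is not unique and its estimator need not converge. Luedtke and van der Laan (2016) overcame this with an online one-step estimator. Shi et al. (2020) proved that subagging gives a valid and often shorter CI, for one stage (their Theorem 3) and for any fixed number of stages (their Theorem 7). Whitehouse et al. (2026) treated one and two stages by softmax smoothing, which needs few model fits and weights tied treatments equally. For one stage, Xu and Guo (2025) attained a variance lower bound for a class of asymptotically linear estimators.

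The second obstacle is the number of stages $K$, which all these results keep fixed. Evaluating a regime involves a product of $K$ inverse propensity weights, whose variance is typically exponential in $K$ (Kallus and Uehara, 2020). Wei (2025) and Lu et al. (2026) study optimal values with ties in Markov decision processes, where this product can be avoided. We make no Markov assumption.

In this paper, we use the first obstacle to remove the second. At a tie, the treatment that the patient actually received is optimal, so no weight is needed. The difficulty is to recognize ties from estimated contrasts at arbitrarily many stages. We do so with a threshold that is calibrated from the data and raised each time it is crossed along a patient's history. Our results are as follows.

- The proposed CI has nominal coverage for every sequence $K=K_n$, provided an effective horizon is at most a small multiple of $\log n$ (Theorem 2). This order is sharp (Proposition 5).
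- For fixed $K$, the CI is valid under the margin and rate conditions of Shi et al. (2020). It needs no knowledge of the exponents in those conditions, and it uses two fits of each nuisance function rather than $B\gg n$ (Theorem 3).
- With suitable weights at ties, the CI is asymptotically the shortest possible, for fixed or growing $K$ (Theorem 4). The gain over existing methods can be exponential in $K$.
- In randomized studies, the contrasts can be learned at a rate free of $K$ (Theorem 6). This gives valid and efficient CIs without assuming that accurate nuisance estimators are supplied (Corollary 7).

Several ingredients have precedents. Shen et al. (2021) and Bossens and Thomas (2022) proposed dropping weights at states where the action is irrelevant, in order to evaluate a given policy. Moodie and Richardson (2010) thresholded estimated contrasts. Our variance recursion is a version of the series and parallel laws for electrical networks (Lyons and Peres, 2016). For $K=1$, variance-optimal inference at ties is due to Xu and Guo (2025).

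Section 2 presents the CI and Section 3 establishes its optimality. Section 4 treats randomized studies, and Section 5 discusses limitations. The proofs are in the appendix.

## 2. Multiple Time Point Study

### 2.1. Optimal Dynamic Treatment Regime and Optimal Value

We observe $n$ independent copies of $O=(X_1,A_1,\dots,X_K,A_K,Y)$. Here $X_k$ contains covariates, $A_k\in\{0,1\}$ is a treatment, and larger values of $Y$ are better. A point treatment study has $K=1$. Unless stated otherwise, both $K$ and the law of $O$ may depend on $n$.

Let $H_k=(X_1,A_1,\dots,X_k)$ and $\pi_k(a)=\Pr(A_k=a\mid H_k)$. We suppress the argument $H_k$ throughout.

**(A1)** The observed variables equal the potential outcomes under the treatments received, and $A_k$ is independent of the potential outcomes given $H_k$.

**(A2)** There is a constant $c_0>0$ such that $\pi_k(a)\ge c_0$ for all $k$ and $a$.

Starting from $V_{K+1}=Y$, define

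$$
Q_k(a)=\mathrm E(V_{k+1}\mid H_k,A_k=a),\qquad V_k=\max_aQ_k(a),\qquad \tau_k=Q_k(1)-Q_k(0).
$$

Under (A1) and (A2), the optimal value is $V_0=\mathrm EV_1$ (Murphy, 2003). Let $S_k=\arg\max_aQ_k(a)$.

We call stage $k$ *tied* for a patient if $\tau_k=0$, and *decisive* otherwise. Let $N$ be the patient's number of decisive stages. Let $G$ be the smallest nonzero $|\tau_k|$, with $G=\infty$ if $N=0$. Both $N$ and $G$ are random variables.

### 2.2. The Challenge in Long Studies

Let $\beta_k\in[-1,1]$ and $\mu_k$ be functions of $H_k$. Put

$$
b_k=\begin{cases}\mathbb I(\tau_k>0)-\pi_k(1),&\tau_k\ne0,\\ \beta_k,&\tau_k=0,\end{cases}
\qquad
\omega_k=1+b_k\frac{2A_k-1}{\pi_k(A_k)}. \tag{1}
$$

When $\pi_k(1)+b_k\in[0,1]$, the factor $\omega_k$ is the likelihood ratio of the optimal regime that gives treatment 1 with this probability. With $W_0=1$ and $W_k=\omega_1\cdots\omega_k$, the corresponding augmented inverse propensity score is

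$$
\psi(\omega,\mu)=W_KY-\sum_{k=1}^K(W_k-W_{k-1})\mu_k. \tag{2}
$$

To find the best score, set $U_{K+1}=0$ and, for $k=K,\dots,1$,

$$
\begin{aligned}
M_k(a)&=\mathrm{Var}(V_{k+1}\mid H_k,A_k=a)+\mathrm E(U_{k+1}\mid H_k,A_k=a),\\
U_k&=\Big\{\sum_{a\in S_k}\frac{\pi_k(a)}{M_k(a)}\Big\}^{-1}.
\end{aligned} \tag{3}
$$

Define

$$
\sigma_*^2=\mathrm{Var}(V_1)+\mathrm EU_1,\qquad
\beta_k^*=\frac{\pi_k(0)\pi_k(1)\{M_k(0)-M_k(1)\}}{\pi_k(1)M_k(0)+\pi_k(0)M_k(1)}.
$$

Taking $\beta=\beta^*$ in (1) gives $\omega_k^*=\mathbb I(A_k\in S_k)U_k/M_k(A_k)$. Write $W_k^*$ for the products of these factors, and let $\psi^*=\psi(\omega^*,V)$.

**Lemma 1** *Assume (A1), (A2), $\mathrm EY^2<\infty$ and $\mathrm{Var}(Y\mid H_K,A_K)>0$. For every $\beta$ and every square-integrable $\mu$, the score $\psi=\psi(\omega,\mu)$ satisfies*

$$
\mathrm E\psi=V_0,\qquad \mathrm{Cov}(\psi,\psi^*)=\sigma_*^2,\qquad \mathrm{Var}(\psi)=\sigma_*^2+\mathrm E(\psi-\psi^*)^2.
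$$

The size of the weights is controlled by the *effective horizon*

$$
D=\sum_{k=1}^K|b_k|,
$$

since $|W_k|\le e^{D/c_0}$. We always have $c_0N\le D\le K$. If $\beta=0$, then $D\le N$, however large $K$ is.

In practice the ties are unknown. Treating a decisive stage as tied creates bias. Treating a tied stage as decisive creates no bias, but it multiplies the weight. With a constant threshold, a patient whose contrasts are poorly estimated can incur the second error at every stage. Even rare patients of this kind can make the variance exponential in $K$.

### 2.3. Confidence Interval with an Escalating Threshold

The procedure has one tuning parameter $\eta\in(0,1/2]$. Let

$$
L=\exp(\eta^{-2}),\qquad m=\lceil n^\eta\rceil,\qquad \gamma=n^{-\eta},\qquad \mathrm{soft}(x)=\mathrm{sign}(x)(|x|-\gamma)_+.
$$

The nominal level is $2\Phi(z)-1$, where $z>0$ and $\Phi$ is the standard normal distribution function.

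**Step 1.** Split the sample into two halves, and carry out Steps 2–4 for each half $\mathcal I$.

**Step 2.** Set aside $m$ calibration patients from the other half. Use the rest of that half to fit $\widehat\tau_k$, $\widehat\pi_k$, $\widehat\mu_k$ and $\widehat\beta_k$, as functions of $H_k$, with $\widehat\pi_k(a)\ge c_0$ and $|\widehat\beta_k|\le1$.

**Step 3.** For any patient, let $Z$ be the largest of those $|\widehat\tau_k|$ that do not exceed $n^{-1/4}$, with $Z=0$ if there are none. Let $\widehat\lambda$ be the maximum of $1/n$ and the $m$ calibration values of $Z$.

**Step 4.** For each patient in $\mathcal I$, start with $\lambda=\widehat\lambda$ and proceed through $k=1,\dots,K$.

(i) If $|\widehat\tau_k|>\lambda$, *flag* the stage, set $\widehat b_k=\mathbb I(\widehat\tau_k>0)-\widehat\pi_k(1)$, and multiply $\lambda$ by $L$.

(ii) Otherwise set $\widehat b_k=\mathrm{soft}(\widehat\beta_k)$. If this would take the sum of $|\widehat b_j|$ over unflagged stages above $\eta^2\log n$, set $\widehat b_k=0$ instead.

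Put $\widehat\omega_k=1+\widehat b_k(2A_k-1)/\widehat\pi_k(A_k)$ and $\widehat\psi=\psi(\widehat\omega,\widehat\mu)$.

**Step 5.** Let $\widehat V$ and $\widehat\sigma^2$ be the sample mean and variance of the $n$ scores. Output

$$
\big[\widehat V-z\widehat\sigma/\sqrt n,\ \widehat V+z\widehat\sigma/\sqrt n\big]. \tag{4}
$$

Fix deterministic targets $\beta$ and $\mu$. We measure each estimator by its largest error along the history of a new patient:

$$
e_\tau=\max_k|\widehat\tau_k-\tau_k|,\qquad e_\pi=\max_k|\widehat\pi_k(1)-\pi_k(1)|,\qquad e_\beta=\max_k|\widehat\beta_k-\beta_k|\,\mathbb I(\tau_k=0),
$$

$$
e_\mu=\max_k|\widehat\mu_k-\mu_k|,\qquad e_V=\max_k|\widehat\mu_k-V_k|.
$$

Expectations are over the training data and the new patient. The positive constants below do not depend on $n$.

**(A3)** $\Pr(G\le t)\le\bar ct^\alpha$ for all $t>0$.

**(A4)** $\mathrm Ee_\tau^2\le\bar cn^{-\kappa_0}$, where $(\alpha+2)/(2\alpha+2)<\kappa_0\le1$.

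**(A5)** $\mathrm E(e_\pi^2+e_\mu^2+e_\beta^2)\le\bar cn^{-\delta}$ and $\mathrm E(e_\pi e_V)\le\bar cn^{-1/2-\delta}$.

**(A6)** $|Y|,|\mu_k|,|\widehat\mu_k|\le1$, $|\widehat\tau_k|\le2$, and $\mathrm{Var}(Y\mid H_K,A_K)\ge c_0$.

For fixed $K$, Conditions (A3) and (A4) are the margin and rate conditions of Shi et al. (2020), with the same exponent. When $K$ grows, the errors are not summed over the stages. If the propensities are known, (A5) holds trivially with $\widehat\beta=\beta=0$ and $\widehat\mu=\mu=0$.

**Theorem 2** *Let $K=K_n$ be arbitrary and assume (A1)–(A6). There is an $\eta_0>0$, depending only on $c_0,\alpha,\kappa_0,\delta$, with the following property. Suppose $\eta=\eta_n\le\eta_0$, $\eta^3\log n\to\infty$, and*

$$
D\le\eta^3\log n\quad\text{almost surely}.
$$

*Let $\psi_i$ be the score (2) of patient $i$, and let $\sigma^2$ be its variance. Then*

$$
\widehat V=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}), \tag{5}
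$$

$$
\frac{\widehat\sigma}{\sigma}\xrightarrow{P}1,\qquad \frac{\sqrt n(\widehat V-V_0)}{\widehat\sigma}\xrightarrow{d}N(0,1). \tag{6}
$$

*If $(\beta,\mu)=(\beta^*,V)$, then $\sigma=\sigma_*$.*

Since the law may vary with $n$, coverage is uniform over all $K$ and all laws satisfying the conditions with the same constants. For fixed $K$, several conditions can be dropped.

**Theorem 3** *Let $K$ and the law of $O$ be fixed, with $\mathrm EY^2<\infty$. Take $\mu=V$ and a fixed $\beta$ for which $\sigma>0$. Assume (A1)–(A4),*

$$
\mathrm E(e_\pi^2+e_V^2+e_\beta^2)\to0,\qquad \mathrm E(e_\pi e_V)=o(n^{-1/2}).
$$

*If $\eta\to0$ and $\eta^3\log n\to\infty$, then (5) and (6) hold.*

With $\widehat\beta=\beta=0$ and $\widehat\mu_k=\max_a\widehat Q_k(a)$, these estimation requirements follow from those of Shi et al. (2020, Theorem 7). To attain $\sigma_*$, one needs in addition only a consistent estimator of $\beta^*$.

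### 2.4. Choice of the Tuning Parameter

The choice $\eta=1/\log\log n$ is eventually admissible whatever the values of $\alpha$, $\kappa_0$ and $\delta$. It allows $D$ up to $\log n/(\log\log n)^3$. A small constant $\eta$ allows $D$ of order $\log n$.

## 3. Asymptotic Optimality

### 3.1. A Lower Bound on the Length

We show that (4) cannot be shortened, even if coverage is required only under laws that have exactly the same ties as the true law.

**Theorem 4** *Let $K=K_n$ be arbitrary. Suppose the laws $P_n$ satisfy (A1), (A2), $|Y|\le1$, $\mathrm{Var}(Y\mid H_K,A_K)\ge c_0$ and $\max_kW_k^*\le n^{1/10}$. For each $h\ge0$ and all large $n$, there is a law $P_{n,h}$, with $P_{n,0}=P_n$, such that the following hold.*

*(a) The propensities and the sets $S_k$ are those of $P_n$, and no $|\tau_k|$ is smaller than under $P_n$. The optimal value is $V_0+h\sigma_*/\sqrt n$. The laws of the sample under $P_{n,h}$ and $P_n$ are mutually contiguous.*

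*(b) Suppose a CI has asymptotic coverage at least $2\Phi(z)-1$ under $P_{n,h}$ for every $h\ge0$. If its length is at most $2z'\sigma_*/\sqrt n$ with $P_n$-probability tending to one, then $z'\ge z$.*

In the efficient case of Theorem 2, the bound on $W_k^*$ holds whenever $\eta^3\le c_0/10$. By the likelihood expansion (15) below and Le Cam's third lemma, the CI (4) has nominal coverage under each $P_{n,h}$. It therefore attains the lower bound.

### 3.2. Comparison with Existing Methods

For fixed $K$, the oracle, sample-splitting and online estimators rely asymptotically on scores of deterministic optimal regimes. Softmax smoothing weights tied treatments equally. Subagging averages scores over the distribution of the learned regime. The covariance identity in Lemma 1 is preserved under averaging, so none of these scores has variance below $\sigma_*^2$.

The difference can be exponential. Suppose there are no covariates, $\pi_k(1)=p>1/2$, and $Y\in\{-1,1\}$ has conditional mean $(A_K-1)/2$. Only the last stage is decisive and $V_k=0$, so the score $\psi(\omega,V)$ has variance $\mathrm EW_K^2$.

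| Handling of ties | Variance |
|---|---|
| Any deterministic optimal regime | at least $p^{-K}$ |
| Equal weights | $p^{-1}\{4p(1-p)\}^{1-K}$ |
| Proposed | $p^{-1}$ |

Subagging gives the second row if the learned treatments at tied stages behave as independent fair coins. For $p=0.7$ and $K=100$, the second row exceeds the third by a factor of more than $10^7$.

### 3.3. The Limit on the Effective Horizon

The order $\log n$ in Theorem 2 is a limit for all estimators.

**Proposition 5** *Let $K=\lceil2\log_2n\rceil$. There are two sequences of laws, and nuisance estimators common to both, that satisfy (A1)–(A6) with $(\beta,\mu)=(\beta^*,V)$ and $D\le K/2$, such that no estimator satisfies (5) under both sequences.*

## 4. Sequentially Randomized Study

Backward induction can accumulate error at every stage, so it is not evident that (A4) is attainable for large $K$. We now show that it is when the propensities are known.

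### 4.1. Learning the Contrasts

Call $f=(f_1,\dots,f_K)$ *$s$-sparse* if each $f_k$ is a function of $H_k$ bounded by 2, and at most $s$ of the $f_k$ are nonzero along any patient's history. Let $\mathcal T$ be a finite set of such sequences, and define

$$
R(f)=Y+\sum_k\{(f_k)_+-A_kf_k\}.
$$

For a pair $f,f'$, let $I_k$ be the number of $j\le k$ with $f_j\ne f_j'$. With $B=1+2/c_0$, put

$$
\varphi(f,f')=\sum_kB^{2I_k}\frac{2A_k-1}{\pi_k(A_k)}(f_k-f_k'),\qquad q(f,f')=\sum_kB^{2I_k}(f_k-f_k')^2,
$$

$$
\ell(f,f')=-R(f)\varphi(f,f')-\tfrac14q(f,f').
$$

Writing $\mathbb P_n$ for the sample mean, define

$$
\widehat\tau\in\arg\min_{f\in\mathcal T}\max_{f'\in\mathcal T}\mathbb P_n\ell(f,f'). \tag{7}
$$

The adjusted outcome $R(f)$ comes from A-learning (Murphy, 2003; Robins, 2004), and penalized min–max criteria are familiar from conditional moment models (Dikkala et al., 2020). What removes $K$ is the weight $B^{2I_k}$, which grows only at stages where the two candidates differ.

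**Theorem 6** *Assume (A1), (A2) and $|Y|\le1$. Suppose $\tau$ and all members of $\mathcal T$ are $s$-sparse, with $s\ge1$. For a constant $C$ depending only on $c_0$,*

$$
\mathrm E\sum_k(\widehat\tau_k-\tau_k)^2\le C^s\rho_n,\qquad
\rho_n=\min_{f\in\mathcal T}\mathrm E\sum_k(f_k-\tau_k)^2+\frac{\log(2|\mathcal T|)}n.
$$

No assumption is made on the form of $Q_k$ or of the covariate transitions.

### 4.2. Inference on the Optimal Value

**Corollary 7** *Assume the conditions of Theorem 6, (A3), and $\mathrm{Var}(Y\mid H_K,A_K)\ge c_0$. Suppose $\rho_n=O(n^{-\kappa})$ for some $\kappa>(\alpha+2)/(2\alpha+2)$. Let $\eta$ be sufficiently small, with $\eta^3\log n\to\infty$ and $s\le\eta^3\log n$. In Step 2, take $\widehat\pi=\pi$ and compute (7) from half of the training patients. The following hold for arbitrary $K_n$.*

*(a) With $\widehat\beta=\widehat\mu=0$, conclusions (5) and (6) hold, and $\sigma^2\le c_0^{-s}$.*

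*(b) Suppose also that the effective horizon of $\beta^*$ is at most $\eta^3\log n$. Let $\mathcal L$ be a deterministic set of pairs $(\beta,\mu)$ bounded by one, with $\log|\mathcal L|\le\sqrt n$. Suppose some member, regarded as an estimator of $(\beta^*,V)$, satisfies (A5). Choose the member that minimizes the mean of $\widehat\psi^2$ over the remaining training patients. Then (5) and (6) hold with score $\psi^*$ and $\sigma=\sigma_*$.*

For example, suppose treatment matters at no more than $s$ unknown calendar times, with $s$ fixed. Suppose that at those times the contrast is linear in a fixed number of bounded features, with bounded coefficients. A grid on the coefficients gives $\rho_n=O(\log(nK)/n)$. When $\alpha=1$, part (a) then yields a CI of length $O_p(n^{-1/2})$ for $K$ as large as $\exp(n^r)$, for any $r<1/4$.

The decisive times may also vary between patients. If they are the first $s$ occasions on which an unknown one of $J$ recorded indicators is on, the same construction gives $\rho_n=O(\log(nJ)/n)$, and $K$ is unrestricted.

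## 5. Discussion

Our results rely on exact ties. As in earlier work, (A3) excludes laws under which many patients have tiny nonzero contrasts. For one stage, Shi et al. (2020) also allow a direct bound on regret in place of (A3) and (A4), and we do not cover that version. We have not determined the best constant in the logarithmic limit on $D$.

The learner (7) is defined by exhaustive search. The constants in our procedure were chosen for the proofs, and we have not studied its performance in small samples.

## Appendix A. Proofs

Let $\mathcal F_k=\sigma(H_k,A_k)$, let $\mathcal F_0$ be trivial, and put $H_{K+1}=O$. Define

$$
\varepsilon_0=V_1-V_0,\qquad \varepsilon_k=V_{k+1}-Q_k(A_k),\qquad \Delta_k=V_k-Q_k(A_k)\quad(1\le k\le K).
$$

Then $\varepsilon_k$ is a function of $H_{k+1}$ with $\mathrm E(\varepsilon_k\mid\mathcal F_k)=0$. For any bounded $\mathcal F_k$-measurable factors $\omega_k$, summation by parts gives

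$$
\psi(\omega,\mu)-V_0=\sum_{k=0}^KW_k\varepsilon_k-\sum_{k=1}^KW_k\Delta_k-\sum_{k=1}^K(W_k-W_{k-1})(\mu_k-V_k). \tag{8}
$$

The letter $C$ denotes constants that depend on neither $n$, $K$ nor $\eta$.

### A.1. Proof of Lemma 1

By (A2) and backward induction, $V_k$ is square integrable, and $M_k(a)$ and $U_k$ are positive and integrable.

The factors (1) satisfy $\mathrm E(\omega_k\mid H_k)=1$ and vanish when $A_k\notin S_k$. The second sum in (8) is therefore zero. The $k$th term of the third sum is $\mathcal F_k$-measurable and has mean zero given $H_k$, so it is orthogonal to every $W_j^*\varepsilon_j$. Hence $\mathrm E\psi=V_0$ and

$$
\mathrm{Cov}(\psi,\psi^*)=\sum_{k=0}^K\mathrm E(W_kW_k^*\varepsilon_k^2).
$$

Let $u_k=W_{k-1}^*U_k$. By (3),

$$
\mathrm E(W_k^*\varepsilon_k^2+u_{k+1}\mid\mathcal F_k)=W_k^*M_k(A_k)=u_k\mathbb I(A_k\in S_k). \tag{9}
$$

Multiplying by $W_k$, conditioning on $H_k$ and telescoping, we obtain

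$$
\sum_{j=k}^K\mathrm E(W_jW_j^*\varepsilon_j^2\mid H_k)=W_{k-1}u_k. \tag{10}
$$

Taking $k=1$ shows that the covariance equals $\sigma_*^2$. This applies in particular to $\psi=\psi^*$, and the variance formula follows. ∎

### A.2. Proof of Theorem 2

We begin with a deterministic bound.

**Lemma 8** *If $\sum_k|\omega_k-1|\le\log\Lambda$, then $|W_k|\le\Lambda$ and $\sum_k|W_k-W_{k-1}|\le\Lambda$. If also $|Y|,|\mu_k|\le1$, then $|\psi(\omega,\mu)|\le2\Lambda$. For two pairs satisfying these conditions,*

$$
|\psi(\omega,\mu)-\psi(\omega',\mu')|\le2\Lambda\sum_k|\omega_k-\omega_k'|+\Lambda\max_k|\mu_k-\mu_k'|.
$$

**Proof** Let $p_k=\prod_{j\le k}(1+|\omega_j-1|)\le\Lambda$. Then $|W_k|\le p_k$ and $|W_k-W_{k-1}|\le p_k-p_{k-1}$. This gives the first two bounds and the dependence on $\mu$.

We have $\psi=y_1$, where $y_{K+1}=Y$ and $y_k=y_{k+1}+(\omega_k-1)(y_{k+1}-\mu_k)$. Induction gives $|y_k|+1\le2p_K/p_{k-1}$. Thus $|\psi|\le2\Lambda$, and

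$$
|\partial\psi/\partial\omega_k|=|W_{k-1}(y_{k+1}-\mu_k)|\le2\Lambda.
$$

The constraint on $\omega$ is convex, so the mean value theorem completes the proof. ∎

Throughout, $n$ is large and $\eta_0$ is decreased finitely many times. Constants $C$ that appear in exponents depend only on $c_0$.

Since $\widehat\lambda\ge1/n$ and $|\widehat\tau_k|\le2$, a patient has at most $1+\eta^2\log(2n)\le2\eta^2\log n$ flagged stages. Hence $\sum_k|\widehat b_k|\le3\eta^2\log n$, and Lemma 8 applies to both $\widehat\omega$ and $\omega$ with

$$
\Lambda=n^{3\eta^2/c_0}.
$$

From $N\le D/c_0\le\eta^3\log n/c_0$, we also have

$$
N\le D/c_0\le\Lambda,\qquad L^{N+1}\le n^{2\eta/c_0}. \tag{11}
$$

The proof has four steps. We show that the flags are usually correct, bound the bias, prove convergence of the score, and then apply the central limit theorem.

*Step 1: The flags.* For a patient not used in fitting $\widehat\tau$, let

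$$
\mathcal E=\{e_\tau\le n^{-1/4},\ G>2n^{-1/4}\}.
$$

Since $\kappa_0>1/2$, Conditions (A3) and (A4) give

$$
\Pr(\mathcal E^c)\le C(n^{1/2-\kappa_0}+n^{-\alpha/4})\le Cn^{-2\eta}.
$$

On $\mathcal E$, the stages with $|\widehat\tau_k|\le n^{-1/4}$ are exactly the tied stages. In particular, $Z\le e_\tau$.

Let $\mathcal A=\{\widehat\lambda\le mn^{-\kappa_0/2}\}$. A union bound over the calibration patients and Markov's inequality yield

$$
\Pr(\mathcal A^c)\le m\Pr(\mathcal E^c)+\bar c/m\le Cn^{-\eta}.
$$

For a new patient, exchangeability gives $\Pr(Z>\widehat\lambda)\le1/(m+1)$. Thus the event $\mathcal G=\mathcal A\cap\mathcal E\cap\{Z\le\widehat\lambda\}$ satisfies

$$
\Pr(\mathcal G^c)\le Cn^{-\eta}. \tag{12}
$$

On $\mathcal G$ no tied stage is flagged. By (11), the threshold then never exceeds $L^Nmn^{-\kappa_0/2}\le n^{-1/4}$, so every decisive stage is flagged.

*Step 2: The bias.* Consider any patient, whether or not $\mathcal G$ holds. A tied stage can be flagged only while $\lambda<e_\tau$. After the last such flag the threshold is at most $Le_\tau$, and at most $N$ further flags occur. Consequently, at every stage,

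$$
\lambda\le L^{N+1}\max(\widehat\lambda,e_\tau).
$$

Suppose $\widehat W_k\Delta_k\ne0$. Then $A_k$ is suboptimal and $\Delta_k=|\tau_k|$. If the stage is unflagged, $|\tau_k|\le\lambda+e_\tau$. If it is flagged, $\widehat\tau_k$ has the wrong sign, so $|\tau_k|\le e_\tau$. On $\mathcal A$, both cases imply

$$
0<|\tau_k|\le\xi:=2n^{2\eta/c_0}\max(mn^{-\kappa_0/2},e_\tau).
$$

By (A4), $\mathrm E\xi^2\le Cn^{C\eta-\kappa_0}$. We now use the usual margin argument (Audibert and Tsybakov, 2007). On $\mathcal A$, for every $t>0$,

$$
\sum_k|\widehat W_k|\Delta_k\le\Lambda N\xi\,\mathbb I(G\le\xi)\le\Lambda^2\{t\,\mathbb I(G\le t)+\xi^2/t\}.
$$

For $t=n^{-\kappa_0/(2+\alpha)}$, the expectation of the right side is at most

$$
Cn^{C\eta-\kappa_0(1+\alpha)/(2+\alpha)}=o(n^{-1/2}),
$$

because $\kappa_0(1+\alpha)/(2+\alpha)>1/2$.

Let $\mathcal D$ denote the data outside $\mathcal I$. For the last sum in (8), note that

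$$
|\mathrm E(\widehat\omega_k-1\mid H_k,\mathcal D)|\le2c_0^{-1}|\widehat b_k|\,|\widehat\pi_k(1)-\pi_k(1)|.
$$

Also $\sum_k|\widehat W_{k-1}\widehat b_k|\le\sum_k|\widehat W_k-\widehat W_{k-1}|\le\Lambda$. The conditional mean of that sum is therefore at most $C\Lambda\,\mathrm E(e_\pi e_V\mid\mathcal D)$ in absolute value. The first sum in (8) has conditional mean zero. By (A5) and $\Pr(\mathcal A)\to1$,

$$
\mathrm E(\widehat\psi\mid\mathcal D)-V_0=o_p(n^{-1/2}). \tag{13}
$$

*Step 3: Convergence of the score.* Define $b'$, $\omega'$ and $W'$ from (1), with $\mathrm{soft}(\beta_k)$ in place of $\beta_k$.

Suppose $\mathcal G$ holds and $e_\beta\le\gamma/2$. At tied stages $|\mathrm{soft}(\widehat\beta_k)|\le|\beta_k|$, so the cap in Step 4(ii) of the algorithm is not reached. Both $\mathrm{soft}(\widehat\beta_k)$ and $\mathrm{soft}(\beta_k)$ vanish at a tied stage unless $|\beta_k|>\gamma/2$. This happens at no more than $2D/\gamma$ tied stages. Therefore

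$$
\sum_k|\widehat b_k-b_k'|\le Ne_\pi+2De_\beta/\gamma,\qquad
\sum_k|\widehat\omega_k-\omega_k'|\le C\Lambda(e_\pi+e_\beta/\gamma).
$$

Apply Lemma 8 on this event, and bound the difference of scores by $4\Lambda$ on its complement. By (12) and (A5),

$$
\mathrm E\{\widehat\psi-\psi(\omega',\mu)\}^2\le C\Lambda^4(n^{2\eta-\delta}+n^{-\eta})\le Cn^{-\eta/2}.
$$

Next let $\Theta_k=W_k-W_k'$. Its increment

$$
\Theta_k-\Theta_{k-1}=\{\Theta_{k-1}b_k+W_{k-1}'(b_k-b_k')\}\frac{2A_k-1}{\pi_k(A_k)}
$$

has mean zero given $H_k$. Since $b_k^2\le|b_k|$ and $(b_k-b_k')^2\le\gamma|b_k|$,

$$
\mathrm E(\Theta_k^2\mid H_k)\le(1+4|b_k|/c_0)\Theta_{k-1}^2+4\Lambda^2\gamma|b_k|/c_0.
$$

Multiply by $\exp(-4\sum_{j\le k}|b_j|/c_0)$, which is a function of $H_k$. Taking expectations and summing over $k$ gives

$$
\mathrm E(\Theta_K^2e^{-4D/c_0})\le4\Lambda^3\gamma.
$$

Hence $\mathrm E\Theta_K^2\le4\Lambda^7\gamma\le4n^{-\eta/2}$. By (2) and orthogonality of the increments,

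$$
\|\psi(\omega,\mu)-\psi(\omega',\mu)\|_2\le2\|\Theta_K\|_2.
$$

Since $\eta\log n\to\infty$, we conclude that

$$
\mathrm E(\widehat\psi-\psi)^2\to0. \tag{14}
$$

*Step 4: The limit law.* Given $\mathcal D$, the variables $\widehat\psi_i-\psi_i$, $i\in\mathcal I$, are independent and identically distributed. By (13), (14) and Lemma 1, their mean is $o_p(n^{-1/2})$ and their second moment is $o_p(1)$. Chebyshev's inequality, applied to each half, proves (5).

Conditioning on $\mathcal F_K$ gives $\sigma^2\ge c_0\mathrm EW_K^2\ge c_0$. Moreover,

$$
\mathrm E(\psi-V_0)^4\le9\Lambda^2\sigma^2=o(n\sigma^4).
$$

Thus Lyapunov's condition holds, and the sample variance of the $\psi_i$ is $\sigma^2\{1+o_p(1)\}$. Finally, $n^{-1}\sum_i(\widehat\psi_i-\psi_i)^2=o_p(1)$, which gives (6). ∎

### A.3. Proof of Theorem 3

Eventually $D\le K\le\eta^3\log n$, and the cap in Step 4(ii) of the algorithm is never reached. Steps 1 and 2 of the preceding proof apply with the constant $\Lambda=e^{K/c_0}$. With this choice they use neither (A6) nor the first bound in (A5), and $\mathrm E(e_\pi e_V)=o(n^{-1/2})$ suffices for (13).

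By (12), consistency and $\gamma\to0$, each $\widehat W_k$ converges in probability to $W_k$. These variables are uniformly bounded, $Y$ and $V_k$ are square integrable, and $\mathrm Ee_V^2\to0$. Dominated convergence in (2) gives (14). Step 4 then applies with the ordinary central limit theorem and law of large numbers. ∎

### A.4. Proof of Theorem 4

Let $\Gamma=n^{1/10}$ and $t=h/(\sigma_*\sqrt n)$. Since $\sigma_*^2\ge c_0$, we have $t=O(n^{-1/2})$. We tilt each transition in the direction $W_k^*\varepsilon_k$. By (9), this preserves the ties to first order. A further shift of the final outcome makes the preservation exact.

*Step 1: Preliminary bounds.* Under the optimal regime with likelihood ratios $\omega_k^*$, the process $V_k$ is a martingale with increments $\varepsilon_k$ and terminal value $Y\in[-1,1]$. Hence

$$
\sum_{j\ge k}\mathrm E(W_j^*\varepsilon_j^2\mid H_k)\le W_{k-1}^*.
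$$

By (10) with $W=W^*$, it follows that $0\le u_k\le\Gamma$. Similarly, $\sigma_*^2\le\Gamma$.

Let $\bar u_k=\mathrm E(u_{k+1}\mid\mathcal F_k)$. By (9), $\bar u_k\le u_k$ for $k\ge1$. Since $u_{K+1}=0$,

$$
\sum_{k=0}^K\mathrm E\,\mathrm{Var}(u_{k+1}\mid\mathcal F_k)\le\sum_{k=1}^K\mathrm E(u_k^2-\bar u_k^2)\le2\Gamma\,\mathrm Eu_1\le2\Gamma^2.
$$

Define

$$
d_k=W_k^*\,\mathrm E(\varepsilon_ku_{k+1}\mid\mathcal F_k),\qquad \bar d_k=\sum_{j=0}^kd_j.
$$

Then $|d_k|\le\Gamma^2$ and $d_K=0$. The Cauchy–Schwarz inequality gives $\sum_k\mathrm E|d_k|\le2\Gamma^2$.

Let $T$ be the first $k$ with $|\bar d_k|>n^{9/20}$, or $K$ if there is none. The event $\{k\le T\}$ is determined by $H_k$. Also $|\bar d_T|\le2n^{9/20}$, and Markov's inequality gives

$$
\Gamma^2\Pr(T<K)\le2\Gamma^4n^{-9/20}\to0.
$$

*Step 2: The perturbed law.* For $1\le k\le K+1$, put

$$
r_k=tu_{k\wedge(T+1)}-t^2\bar d_{(k-1)\wedge T}.
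$$

For $k\le K$, $r_k$ is a function of $H_k$. The variable $r_{K+1}$ is $\mathcal F_K$-measurable, and

$$
|r_{K+1}|\le t\Gamma\,\mathbb I(T<K)+2t^2n^{9/20}.
$$

For $0\le k\le K$, define

$$
x_k=tW_k^*\varepsilon_k\mathbb I(k\le T)+\mathbb I(k=K)\frac{r_{K+1}\varepsilon_K}{\mathrm{Var}(Y\mid\mathcal F_K)}.
$$

We have $\mathrm E(x_k\mid\mathcal F_k)=0$, and $\max_k|x_k|\to0$ uniformly. Let $P_{n,h}$ have density $\prod_k(1+x_k)$ with respect to $P_n$. This multiplies the conditional density of $H_{k+1}$ given $\mathcal F_k$ by $1+x_k$, and leaves the propensities unchanged.

We claim that under $P_{n,h}$, for $1\le k\le K$,

$$
Q_k^h(a)=Q_k(a)+r_k-tu_k\mathbb I(k\le T,\ a\notin S_k),\qquad V_k^h=V_k+r_k.
$$

The second identity follows from the first because $tu_k\ge0$. For $k=K$, the first follows from the definition of $x_K$ and (9).

Suppose the claim holds at $k+1$. If $k>T$, then $x_k=0$ and $r_{k+1}=r_k$, so it holds at $k$. If $k\le T$, then (9) gives

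$$
\begin{aligned}
Q_k^h(A_k)&=\mathrm E\{(1+tW_k^*\varepsilon_k)(V_{k+1}+tu_{k+1}-t^2\bar d_k)\mid\mathcal F_k\}\\
&=Q_k(A_k)+tu_k\mathbb I(A_k\in S_k)-t^2\bar d_{k-1}.
\end{aligned}
$$

This proves the claim. The same calculation at $k=0$ gives the optimal value $V_0+t\sigma_*^2$. All of (a) except contiguity follows.

*Step 3: The likelihood ratio.* By (10) and the preceding bounds,

$$
\sum_k\mathrm E(x_k-tW_k^*\varepsilon_k)^2\le2t^2\Gamma^2\Pr(T<K)+2\mathrm Er_{K+1}^2/c_0=o(1/n).
$$

Let $\Xi=\sum_k(W_k^*\varepsilon_k)^2$, so that $\mathrm E\Xi=\sigma_*^2$. Again by (10),

$$
\mathrm E\Xi^2\le2\sum_k\mathrm E\big[(W_k^*\varepsilon_k)^2\{(W_k^*\varepsilon_k)^2+W_k^*u_{k+1}\}\big]\le10\Gamma^2\sigma_*^2=o(n\sigma_*^4).
$$

Burkholder's inequality, $\mathrm E(\psi^*-V_0)^4\le C\,\mathrm E\Xi^2$, verifies Lyapunov's condition. Therefore

$$
\zeta_n=\frac1{\sigma_*\sqrt n}\sum_i(\psi_i^*-V_0)\xrightarrow{d}N(0,1).
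$$

The variables $x_k-tW_k^*\varepsilon_k$ are martingale differences. Summing over patients and stages, the bounds above give $\sum x_k=h\zeta_n+o_p(1)$ and $\sum x_k^2=h^2+o_p(1)$. Since the $x_k$ are uniformly small,

$$
\log\frac{dP_{n,h}^n}{dP_n^n}=h\zeta_n-\frac{h^2}2+o_p(1). \tag{15}
$$

The limit of the likelihood ratio is positive and has mean one. This gives mutual contiguity and uniform integrability of the likelihood ratios (van der Vaart, 1998, Chapter 6).

*Step 4: The length.* Fix $z''>z'$ and let $h_j=2jz''$ for $0\le j\le J$. Let $\mathcal B_j$ be the event that the CI has length at most $2z'\sigma_*/\sqrt n$ and contains $V_0+h_j\sigma_*/\sqrt n$. These events are disjoint. By contiguity, $\mathcal B_j$ has asymptotic probability at least $2\Phi(z)-1$ under $P_{n,h_j}$.

The sum of these probabilities is at most the $P_n$-expectation of the largest of the $J+1$ likelihood ratios. By (15) and uniform integrability,

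$$
(J+1)\{2\Phi(z)-1\}\le\int\max_j\Phi'(x-h_j)\,dx=1+J\{2\Phi(z'')-1\}.
$$

Letting $J\to\infty$ and then $z''\downarrow z'$ proves (b). ∎

### A.5. Proof of Proposition 5

Take no covariates and $\pi_k(1)=1/2$. Let $Y\in\{-1,1\}$ have conditional mean $\theta\prod_kA_k$, with $\theta=1/2$ or $\theta=1/2+n^{-1/2}$. Then

$$
V_0=\theta,\qquad V_k=\tau_k=\theta\prod_{j<k}A_j,
$$

and $\beta_k^*=0$ at tied stages. Use the functions for $\theta=1/2$ as estimators under both laws. All errors are at most $n^{-1/2}$, $e_\pi=0$ and $G\ge1/2$. Thus (A1)–(A6) hold for large $n$, and $D\le K/2$.

With probability at least $1-1/n$, no patient receives treatment 1 at every stage. The two sample distributions are therefore within $1/n$ in total variation. On that event, (8) gives $\psi_i^*=\theta$ for every $i$. Hence (5) would imply $\widehat V-\theta=o_p(n^{-1/2})$ under both laws. This would distinguish them with vanishing error, a contradiction. ∎

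### A.6. Proof of Theorem 6

Fix $f,f'\in\mathcal T$. Write $g_k=f_k-f_k'$ and $\chi_k=(2A_k-1)/\pi_k(A_k)$. Then $\mathrm E(\chi_k\mid H_k)=0$, $\mathrm E(\chi_kA_k\mid H_k)=1$ and $I_k\le2s$.

*Step 1: Two moment relations.* We have $R(\tau)=Y+\sum_k\Delta_k=V_0+\sum_j\varepsilon_j$. Each $\varepsilon_j$ is orthogonal to $B^{2I_k}\chi_kg_k$, as is seen by conditioning on $\mathcal F_j$ if $j\ge k$ and on $H_k$ if $j<k$. Thus

$$
\mathrm E\{R(\tau)\varphi(f,f')\}=0. \tag{16}
$$

Write $R(f)-R(f')=\sum_j\nu_j$, where $\nu_j=(f_j)_+-(f_j')_+-A_jg_j$ and $|\nu_j|\le|g_j|$. Expand

$$
-\mathrm E\sum_{j,k}\nu_jB^{2I_k}\chi_kg_k.
$$

The terms with $j<k$ vanish, and those with $j=k$ sum to $\mathrm Eq(f,f')$. For the remaining terms, let $a_i$ be $B^i$ times the absolute value of the $i$th nonzero $g_k$. Along every history,

$$
\sum_{j>k}B^{2I_k}|\chi_kg_k\nu_j|\le\frac1{c_0}\sum_{i<i'}B^{i-i'}a_ia_{i'}\le\frac{\sum_ia_i^2}{c_0(B-1)}=\frac{q(f,f')}2.
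$$

Therefore

$$
-\mathrm E[\{R(f)-R(f')\}\varphi(f,f')]\ge\tfrac12\mathrm Eq(f,f'). \tag{17}
$$

*Step 2: Concentration.* We have $|R(f)|\le2s+1$ and $q\le C^s$. By the Cauchy–Schwarz inequality, $\varphi^2\le C^sq$. Hence $|\ell|\le C^s$ and $\ell^2\le C^sq$.

Let $f^\circ$ attain the minimum in $\rho_n$, and call this minimum $a^2$. Sparsity gives $\mathrm E\{R(f^\circ)-R(\tau)\}^2\le2sa^2$. Put $q_f=\mathrm Eq(f,f^\circ)$. By (16),

$$
|\mathrm E\{R(f^\circ)\varphi(f,f^\circ)\}|\le q_f/8+C^sa^2.
$$

Using (17), the antisymmetry of $\varphi$ and the symmetry of $q$, we obtain

$$
\mathrm E\ell(f,f^\circ)\ge q_f/8-C^sa^2,\qquad \mathrm E\ell(f^\circ,f)\le-q_f/8+C^sa^2.
$$

By Bernstein's inequality, with probability at least $1-2|\mathcal T|e^{-x}$, every $f\in\mathcal T$ satisfies

$$
\mathbb P_n\ell(f,f^\circ)\ge q_f/16-C^s(a^2+x/n),\qquad \mathbb P_n\ell(f^\circ,f)\le C^s(a^2+x/n).
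$$

By (7), $\mathbb P_n\ell(\widehat\tau,f^\circ)\le\max_f\mathbb P_n\ell(f^\circ,f)$. On the same event, therefore, $q_{\widehat\tau}\le C^s(a^2+x/n)$. Integrating over $x$, and using $q(f,f^\circ)\ge\sum_k(f_k-f_k^\circ)^2$ with the triangle inequality, completes the proof. ∎

### A.7. Proof of Corollary 7

Choose $\kappa_0$ strictly between $(\alpha+2)/(2\alpha+2)$ and $\min(\kappa,1)$. Since $C^s\le n^{\eta^3\log C}$, Theorem 6 implies (A4) for small $\eta$.

For (a), we have $D\le s$ and $\psi=W_KY$, with $0\le W_K\le c_0^{-s}$ and $\mathrm EW_K=1$. Theorem 2 applies and gives the claim.

For (b), let $\widehat\psi_l$ be the score computed with $l\in\mathcal L$. Let $\psi_l$ be the score that would be computed if exactly the decisive stages were flagged. Both are bounded by $2\Lambda$, and on $\mathcal G$ they agree for all $l$. Each $\psi_l$ is a deterministic score of the form (1)–(2), so Lemma 1 gives

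$$
\mathrm E\psi_l^2=\mathrm E(\psi^*)^2+\mathrm E(\psi_l-\psi^*)^2.
$$

By (12) and (14), applied to the member that satisfies (A5), the minimum over $l$ of the last term tends to zero.

By (12) and Hoeffding's inequality, the selection criterion differs from $\mathrm E\psi_l^2$ by

$$
O_p\{\Lambda^2(n^{-\eta}+n^{-1/4})\}=o_p(1),
$$

uniformly in $l$. The selected score therefore satisfies $\mathrm E\{(\widehat\psi-\psi^*)^2\mid\mathcal D\}=o_p(1)$. Since $e_\pi=0$, the proof of (13) holds whichever member is selected. Step 4 of Section A.2 completes the proof. ∎
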